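# An elementary proof of conditional convergence of a pseudospectral method for continuous-time nonlinear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Noori Skandari and Zhang minimize a ratio of two integrals with Lipschitz data by a Legendre pseudospectral method, with constraints relaxed by $(N-1)^{3/2-m}$. Their main theorem states that if a subsequence of discrete optimal solutions converges uniformly, together with the derivatives of the states, then its limit is optimal. Their argument tacitly requires an optimal state in $W^{m,p}$. Under this hypothesis we give a short proof for $p\ge2$, which needs neither Jackson's theorem nor a result on the distribution of the nodes. A supplement covers $1\le p<2$. We also show that the smoothness hypothesis can be omitted when $m=2$, but not when $m\ge3$.

2020 *Mathematics Subject Classification*. 49M25; 65K05; 90C32.

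*Keywords*. Fractional optimal control, Lobatto quadrature, Chebyshev series, Convergence.

## 1. Introduction

In a continuous-time nonlinear fractional programming (CTNFP) problem, a quotient of two integrals is minimized along the trajectories of a control system. Dinkelbach [3] reduced the minimization of a quotient to a family of problems depending on a parameter. Yang, Noori Skandari and Zhang [11] instead made the two integrals into state variables and applied a Legendre pseudospectral method. Their main result [11, Theorem 6.1] asserts that uniform limits of discrete optimal solutions, in the sense of Assumption 1 below, are optimal.

Theorems of this type are due to Gong, Kang and Ross [4] for feedback linearizable systems, and to Gong et al. [5] for general systems with states in $W^{m,\infty}$. Both build on Polak's consistent approximations [8]. Kang [7] obtained rates for a regularized scheme in the feedback linearizable case, using truncated Legendre series. Ruths and Li [9] measured the residual in a quadrature norm and used interpolation error bounds. Hager et al. [6] proved local rates for Gauss collocation under a strong convexity condition. These last three works concern other discrete problems.

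The simplest earlier argument known to us is that of [5], which [11] follows. It imports two theorems: Jackson's theorem for higher derivatives, to construct discrete feasible points, and the density of the nodes, to pass to the limit. We keep its plan, including the idea of approximating the derivative of the state and then integrating, but remove both theorems. The first is replaced by the observation that the tolerance $(N-1)^{3/2-m}$ is just what the Cauchy–Schwarz inequality gives for the tail of a cosine series. The second is replaced by applying the quadrature rule to the residual. Both devices are classical; see [12, Chapter VI] and [10, Chapter XV].

One hypothesis must be made explicit. The theorem in [11] is printed without a smoothness condition, but its proof treats an optimal state as an element of $W^{m,p}$, where $m\ge2$ and $p\ge1$. We prove the theorem on this whole range, and with no smoothness condition if $m=2$. For $m\ge3$ the statement without such a condition is false.

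Sections 2–4 describe the problem and the method of [11]. Sections 5 and 6 contain the complete proof for $p\ge2$. This includes $p=\infty$, the only exponent for which the approximation lemma of [11] holds. Section 7 treats the remaining cases, Section 8 gives the counterexample, and Section 9 concludes.

## 2. Problem statement

Consider the CTNFP problem

$$\text{Minimize}\quad J(x,u)=\frac{\int_0^T f(t,x(t),u(t))\,dt}{\int_0^T g(t,x(t),u(t))\,dt}\tag{1}$$

$$\text{subject to}\quad \dot x(t)=h(t,x(t),u(t)),\quad 0\le t\le T,\qquad x(0)=\alpha.\tag{2}$$

Here $x:[0,T]\to\mathbb R^n$ is absolutely continuous and $u:[0,T]\to\mathbb R^d$ is integrable. The standing assumptions are those of [11]:

- $f$, $g$ and $h$ are Lipschitz on $[0,T]\times\mathbb R^n\times\mathbb R^d$;
- the denominator in (1) is at least some $\varepsilon>0$ for all feasible pairs;
- an optimal solution exists.

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_p$ for the $L^p$ norm on $[-1,1]$. The Sobolev space $W^{m,p}$ consists of the functions on $[-1,1]$ whose weak derivatives up to order $m$ lie in $L^p$.

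## 3. Converting the problem into a nonfractional form

Put $t=\frac T2(\tau+1)$, $X(\tau)=x(t)$ and $U(\tau)=u(t)$. Let $Y(\tau)$ and $Z(\tau)$ be the integrals of $f$ and $g$ over $[0,t]$. We combine the three states by setting

$$S=(X,Y,Z),\qquad \beta=(\alpha,0,0),\qquad \Phi(\tau,S,U)=(H,F,G)=\tfrac T2\,(h,f,g)(t,X,U).$$

Since $J=Y(1)/Z(1)$ and $Z(1)>0$, problem (1)-(2) is equivalent to the continuous-time (CT) problem of minimizing $\lambda$ subject to

$$S'(\tau)=\Phi(\tau,S(\tau),U(\tau)),\qquad -1\le\tau\le1,\tag{3}$$

$$S(-1)=\beta,\qquad Y(1)-\lambda Z(1)=0.\tag{4}$$

From now on "state" means $S$, and $M$ is a Lipschitz constant of $\Phi$.

## 4. Legendre pseudospectral method

Let $P_N$ be the Legendre polynomial of degree $N\ge2$, and let $-1=\tau_0<\dots<\tau_N=1$ be the zeros of $(1-\tau^2)P_N'$. Fix an integer $m\ge2$ and put

$$\delta_N=(N-1)^{3/2-m}.$$

The discrete-time (DT) problem is to minimize $\lambda$ over all triples $(S_N,U_N,\lambda)$, where $S_N=(X_N,Y_N,Z_N)$ and $U_N$ are polynomials of degree at most $N$, subject to

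$$|S_N'(\tau_k)-\Phi(\tau_k,S_N(\tau_k),U_N(\tau_k))|\le\delta_N,\qquad k=0,\dots,N,\tag{5}$$

$$|S_N(-1)-\beta|\le\delta_N,\qquad |Y_N(1)-\lambda Z_N(1)|\le\delta_N.\tag{6}$$

Written in terms of nodal values, this is problem (36)-(41) of [11].

The nodes carry the Lobatto quadrature rule

$$Q_N\varphi=\sum_{k=0}^N w_k\varphi(\tau_k),\qquad w_k=\frac{2}{N(N+1)P_N(\tau_k)^2}>0,$$

which equals $\int_{-1}^1\varphi$ for polynomials of degree at most $2N-1$ [2, Chapter 2]. In particular $|Q_N\varphi|\le2\|\varphi\|_\infty$. The Weierstrass approximation theorem therefore gives

$$Q_N\varphi\to\int_{-1}^1\varphi\qquad\text{for every continuous }\varphi.\tag{7}$$

## 5. Analyzing the feasibility of the discrete-time problem

**Lemma 5.1.** *If $v\in W^{m-1,2}$, then there are polynomials $q_N$ of degree less than $N$ with $\|v-q_N\|_\infty=o(\delta_N)$.*

*Proof.* We may assume that $v$ is scalar. Put $r=m-1\ge1$ and $V(\theta)=v(\cos\theta)$. Then $V^{(r-1)}$ is absolutely continuous, and

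$$V^{(r)}(\theta)=(-\sin\theta)^r\,v^{(r)}(\cos\theta)+\text{a bounded function}.\tag{8}$$

Since $|\sin\theta|^{2r}\le|\sin\theta|$, the substitution $\tau=\cos\theta$ shows that $V^{(r)}$ is square integrable over a period. By Bessel's inequality, the cosine coefficients $a_j$ of $V$ satisfy $\sum j^{2r}a_j^2<\infty$. Hence

$$\sum_{j\ge N}|a_j|\le\Big(\sum_{j\ge N}j^{2r}a_j^2\Big)^{1/2}\Big(\int_{N-1}^\infty s^{-2r}\,ds\Big)^{1/2}=o(\delta_N).$$

In particular, the cosine series converges uniformly to $V$. Take $q_N=\sum_{j<N}a_jT_j$, where $T_j(\cos\theta)=\cos j\theta$ defines the Chebyshev polynomials. □

**Theorem 5.2.** *(Feasibility) Let $(S,U,\lambda)$ be feasible for the CT problem, with $S\in W^{m,2}$. Then for all large $N$ the DT problem has a feasible solution with the same $\lambda$.*

*Proof.* Lemma 5.1, applied to $v=S'$, gives polynomials $q_N$ of degree less than $N$ with

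$$\eta_N:=\max_k|v(\tau_k)-q_N(\tau_k)|+\|v-q_N\|_1=o(\delta_N).\tag{9}$$

Put $S_N(\tau)=\beta+\int_{-1}^\tau q_N$, and let $U_N$ interpolate $U$ at the nodes. Then $\|S-S_N\|_\infty\le\eta_N$. By (3) and (4), the three left-hand sides in (5)-(6) are at most $(1+M)\eta_N$, $0$ and $(1+|\lambda|)\eta_N$. Each is below $\delta_N$ for large $N$. □

**Remark 5.3.** The construction also recovers the rate in [11, Theorem 5.3], because in each component

$$\|S-S_N\|_\infty\le\sqrt2\,\|v-q_N\|_2\le\Big(\pi\sum_{j\ge N}a_j^2\Big)^{1/2}=o(N^{1-m}).$$

If (3) is required only almost everywhere, take $U_N(\tau_k)=U(s_k)$ at points $s_k$ where (3) holds. Since $S'$ is continuous, the extra error in (5) is below $\delta_N/2$ once $s_k$ is close enough to $\tau_k$.

## 6. Convergence of the method

Let $(S_N^*,U_N^*,\lambda_N^*)$, $N\ge N_1$, be optimal solutions of the DT problems. The following assumption is taken from [11].

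**Assumption 1.** Along a subsequence, $\big(S_N^*(-1),(S_N^*)',U_N^*,\lambda_N^*\big)$ converges uniformly to some $(s_0,v^*,U^*,\lambda^*)$.

The functions $v^*$ and $U^*$ are then continuous, and (6) forces $s_0=\beta$. Put $S^*(\tau)=\beta+\int_{-1}^\tau v^*$.

**Theorem 6.1.** *(Convergence) Let the assumptions of Section 2 and Assumption 1 hold. If $m\ge3$, suppose also that some optimal solution of the CT problem has its state in $W^{m,p}$, where $1\le p\le\infty$. Then $(S^*,U^*,\lambda^*)$ is optimal for the CT problem.*

*Proof when an optimal state lies in $W^{m,p}$ with $p\ge2$.* All limits are taken along the subsequence. Since $S_N^*\to S^*$ uniformly, (6) gives (4). The residuals $R_N=|(S_N^*)'-\Phi(\cdot,S_N^*,U_N^*)|$ converge uniformly to the continuous function $R=|v^*-\Phi(\cdot,S^*,U^*)|$. By (7) and (5),

$$\int_{-1}^1R=\lim Q_NR\le\lim\big(2\delta_N+2\|R-R_N\|_\infty\big)=0.$$

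Thus (3) holds, and $(S^*,U^*,\lambda^*)$ is feasible.

Let $\tilde\lambda$ be the optimal value of the CT problem. Since $W^{m,p}\subset W^{m,2}$, Theorem 5.2 gives $\lambda_N^*\le\tilde\lambda$ for large $N$. Hence $\lambda^*\le\tilde\lambda$. □

**Remark 6.2.** Lemma 5.1 of [11] claims uniform polynomial approximation of order $N^{-m}$ on $W^{m,p}$. For $p=\infty$ this is Jackson's theorem, but for finite $p$ it fails. Indeed, if $0<\gamma<1/p$, then $|\tau|^{m-\gamma}$ belongs to $W^{m,p}$, and its best approximation error has exact order $N^{\gamma-m}$ [1]. The proof just given therefore already covers every case reached by the argument of [11].

## 7. Extending the convergence to less regular states

*Proof of Theorem 6.1 for $m=2$.* The feasibility of the limit was proved without any smoothness. Let $(\tilde S,\tilde U,\tilde\lambda)$ be optimal, and choose Lipschitz controls $U^j\to\tilde U$ in $L^1$. The corresponding states $S^j$ are $C^1$, so by (3) their derivatives are Lipschitz. Thus $S^j\in W^{2,2}$, and Theorem 5.2 gives $\lambda^*\le Y^j(1)/Z^j(1)$. By Gronwall's inequality $S^j\to\tilde S$ uniformly, so $\lambda^*\le\tilde\lambda$. □

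For $m\ge3$ we use the fact that (9) asks for pointwise accuracy only at the nodes. Write $\|\varphi\|_Q=(Q_N(\varphi^2))^{1/2}$. The formula for the weights and the exactness of $Q_N$ give

$$\|P_N\|_Q^2=\frac2N,\qquad\text{and}\qquad Q_N(qP_N)=0,\quad \|q\|_Q=\|q\|_2\quad\text{if }\deg q<N.\tag{10}$$

We also use Sonin's function [10, Section 7.3],

$$E=P_N^2+\frac{(1-\tau^2)(P_N')^2}{N(N+1)}.$$

Legendre's equation gives $E'=2\tau(P_N')^2/(N(N+1))$, so $E\ge E(0)$. Moreover, $|P_N(0)|=2^{-N}\binom N{N/2}$ for even $N$, and $P_N'(0)=NP_{N-1}(0)$. Wallis' formula then gives $E(0)\sim2/(\pi N)$. Hence, for an absolute constant $c>0$,

$$|P_N(\tau_k)|=E(\tau_k)^{1/2}\ge cN^{-1/2},\qquad k=0,\dots,N.\tag{11}$$

**Lemma 7.1.** *If $m\ge3$ and $v\in W^{m-1,1}$, then there are polynomials $q_N$ of degree less than $N$ satisfying (9).*

*Proof.* We keep the notation $r$, $V$, $a_j$ of Lemma 5.1, now with $r\ge2$. By (8), $V^{(r)}$ is integrable. The Riemann–Lebesgue lemma gives $\gamma_N:=\sup_{j\ge N}j^r|a_j|\to0$, so $v=\sum a_jT_j$ uniformly.

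Split the tail $\psi=\sum_{j\ge N}a_jT_j$ into blocks $\psi_l$, $l\ge1$, with indices $lN\le j<(l+1)N$. With sums taken over one block,

$$\psi_l(\cos\theta)^2\le\Big|\sum_ja_je^{ij\theta}\Big|^2=\sum_{j,j'}a_ja_{j'}\cos\big((j-j')\theta\big)=:A_l(\cos\theta),$$

where $A_l$ is a nonnegative polynomial on $[-1,1]$ of degree less than $N$. Both $\|\psi_l\|_Q^2$ and $\|\psi_l\|_2^2$ are therefore at most

$$Q_NA_l=\int_{-1}^1A_l\le\int_0^\pi A_l(\cos\theta)\,d\theta=\pi\sum_ja_j^2\le\pi N\gamma_N^2(lN)^{-2r}.$$

Taking square roots and summing over $l$ gives $\|\psi\|_Q+\|\psi\|_2=o(N^{1/2-r})=o(\delta_N)$.

Put $\rho=Q_N(\psi P_N)/Q_N|P_N|$. By (10) and (11), $|\rho|\le\|\psi\|_Q/c=o(\delta_N)$. Let $\sigma$ be the polynomial of degree at most $N$ with

$$\sigma(\tau_k)=\psi(\tau_k)-\rho\,\operatorname{sgn}P_N(\tau_k),\qquad k=0,\dots,N.$$

Then $Q_N(\sigma P_N)=0$. By (10), $\deg\sigma<N$ and $\|\sigma\|_2=\|\sigma\|_Q\le\|\psi\|_Q+\sqrt2\,|\rho|$. Take $q_N=\sum_{j<N}a_jT_j+\sigma$. The error $v-q_N=\psi-\sigma$ has modulus $|\rho|$ at every node and $L^2$ norm $o(\delta_N)$. □

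*Proof of Theorem 6.1 for $m\ge3$ and $1\le p<2$.* The proof of Theorem 5.2 uses smoothness only through (9). By Lemma 7.1 it applies whenever $S\in W^{m,1}$, and the proof in Section 6 is then unchanged. □

## 8. A counterexample without smoothness

**Example 8.1.** *For every $m\ge3$ there are a problem satisfying the assumptions of Section 2 and discrete optimal solutions satisfying Assumption 1 whose limit is not optimal.*

**Step 1.** We first find a Lipschitz function which is hard to approximate at the nodes. Let $I=[\frac{15}{16},1]$. Let $\mathcal B$ be the Banach space of Lipschitz functions on $[-1,1]$ that vanish outside $I$, normed by the Lipschitz constant. Fix a nonzero $\kappa\ge0$ in $\mathcal B$ that vanishes near $1$.

Legendre's equation gives $((1-\tau^2)E)'=-2\tau P_N^2$, so $(1-\tau^2)E\le E(0)=O(1/N)$. Hence $\|\kappa P_N\|_{\mathcal B}=O(N^{1/2})$. On the other hand, (11) gives $Q_N(\kappa P_N^2)\ge c^2N^{-1}Q_N\kappa$. By (7), the functionals $b\mapsto N^2Q_N(bP_N)$ have unbounded norms on $\mathcal B$. The uniform boundedness principle provides $b\in\mathcal B$ on which they are unbounded. Passing to its positive or negative part, we may take $b\ge0$.

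Suppose that a polynomial of degree less than $N$ is within $\delta_N$ of $1+b$ at all nodes. Then (10) gives $|Q_N(bP_N)|\le2\delta_NN^{-1/2}=O(N^{-2})$. So there is an infinite set $\mathcal N$ of degrees $N$ for which no such polynomial exists.

**Step 2.** Write $s_+=\max\{s,0\}$. Take $T=2$, $n=d=1$, $\alpha=0$ and the Lipschitz data

$$H=\sin U,\qquad F=-\min\{(\tau-\tfrac{15}{16})_+,\,(X-1)_+\},\qquad G=1+b(\tau)\min\{2X_+,1\}.$$

Then $G\ge1$. Since $F\ne0$ requires $\tau\in I$ and $X>1$, we have the following property.

$(*)$ If $X(\cdot)$ oscillates by at most $\frac12$ on $I$ and $F\neq0$ somewhere along it, then $G=1+b$ everywhere along it.

Every CT feasible solution has $|X'|\le1$. If its cost is nonzero, its denominator is therefore $2+\int b$. The choice $U=\pi/2$, $X=\tau+1$ minimizes $F$ at every point. It is thus optimal, and the optimal value is negative.

**Step 3.** Let $\delta_N\le\frac14$. The DT problem has the feasible solution

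$$X_N=U_N=0,\quad Y_N=-\delta_N(\tau+2),\quad Z_N=\tau+1+Y_N,\quad \lambda=-\frac{4\delta_N}{2-3\delta_N}.\tag{12}$$

Every DT feasible solution has $Z_N(1)=Z_N(-1)+Q_NZ_N'\ge2-3\delta_N$. Since $\Phi$ is bounded, restricting the nodal controls to $[-\pi,\pi]$ makes the feasible set compact without changing the infimum. So optimal solutions exist.

Every DT feasible solution also has $\|X_N'\|_2=\|X_N'\|_Q\le\frac54\sqrt2$. By the Cauchy–Schwarz inequality, $X_N$ oscillates by less than $\frac12$ on $I$. If $N\in\mathcal N$, then $F$ must vanish at all nodes, since otherwise $(*)$ would put $Z_N'$ within $\delta_N$ of $1+b$ at all of them. Consequently $Y_N(1)\ge-3\delta_N$, and (6) gives $\lambda\ge-4\delta_N/(2-3\delta_N)$.

Thus (12) is optimal for all large $N\in\mathcal N$. Along these degrees Assumption 1 holds with $\lambda^*=0$, which exceeds the optimal value. □

## 9. Conclusions

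Under Assumption 1, and for an optimal state in $W^{m,2}$, the convergence theorem of [11] follows from one Cauchy–Schwarz estimate and the convergence of Lobatto quadrature. A correction at the nodes extends it to $W^{m,1}$. For general Lipschitz data, the smoothness hypothesis can be dropped exactly when $m=2$.
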